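\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\PT}{\mathcal{P}_{\mathcal{T}}}
\newcommand{\PP}{\mathcal{P}_{\mathcal{T}^\perp}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\range}{Range}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Cooperative Blind Deconvolution and Demixing:\\ Optimal Sample Complexity and the Exact Number of Receivers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

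\begin{abstract}
In blind MIMO, each of $R$ receivers observes $L$ samples of a sum of $S$ convolutions. The signals have $N$ unknown coefficients each, and the kernels have $K$. Existing convex guarantees require $L\gtrsim S(K+N)$ times logarithmic factors, however many receivers there are. We prove that nuclear norm minimization across the receivers succeeds with $L\gtrsim SK+N+SN/R$, for random kernels and under mild conditions on the dimensions. No method can improve this by more than an absolute constant. The sources may share Gaussian codes in any pattern, and the program separates over the receivers given one $N\times N$ matrix per code. We also settle a conjecture of Weitzner and Giryes on the basis ambiguity caused by a shared code: generic normalized signals and kernels are identifiable exactly when $R\geq S$ in the real case, and exactly when $R\geq 2S-1$ in the complex case.
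\end{abstract}

\section{Introduction}
\IEEEPARstart{S}{uppose} that $S$ sources transmit simultaneously to $R$ receivers over channels that have not been measured. Receiver $r$ records the $L$ samples of
\begin{equation}\label{eq:conv}
\sum_{s\in[S]}x_s\circledast w_{rs},
\end{equation}
and the signals $x_s$ must be reconstructed together with the kernels $w_{rs}$. This is the blind MIMO version of joint blind deconvolution and demixing. We study it under the subspace prior of Ahmed, Recht and Romberg \cite{ARR}: the kernels lie in a known subspace of dimension $K$, and every signal is the image of a message with $N$ entries under a known random code. The basic question is how large $L$ has to be.

For one receiver, nuclear norm minimization was analyzed in \cite{ARR} for $S=1$, and by Ling and Strohmer \cite{LS} with a bound quadratic in $S$. Jung, Krahmer and St\"oger \cite{JKS} reduced the bound to $S(K+N)$, up to logarithmic and coherence factors. The nonconvex methods of \cite{LS2,HA} are cheaper to run, and their guarantees are quadratic in $S$. The benefit of several observations is proved in \cite{AD} for convolutions that are observed separately, with no demixing. Classical subspace methods \cite{ALM} do handle mixtures, but they rely on the polynomial structure of finite impulse responses and require $R>S$.

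For several receivers, Ahmed \cite{Ahmed} proposed a joint convex program with one code per source, and observed numerically that additional receivers reduce $L$. Weitzner and Giryes \cite{WG} let all sources share one code. Each receiver then recovers a small rank-$S$ matrix on its own, under essentially the condition of \cite{JKS}. They left two questions open. The first is whether the shared code can be used with a provably smaller $L$ while keeping some of this separability. The second concerns the factors of the recovered matrices, which are determined only up to an $S\times S$ change of basis. They conjectured that normalizing the signals and kernels removes this ambiguity when $R=S$.

{\bf Contribution.} This work answers both questions. The main result, Theorem~\ref{thm:main}, is a recovery guarantee for every $R$ and every assignment of codes to sources. For random kernels in an incoherent subspace it gives the condition
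\begin{equation}\label{eq:rate}
L\gtrsim SK+N+\frac{SN}{R},
\end{equation}
provided that $S,N\gtrsim\log(RL)$ and $RK\gtrsim S$. Condition \eqref{eq:rate} is also necessary, for any code and any method. For long messages the number $SN/L$ of recovered message entries per sample is therefore of order $\min\{R,S\}$, as it would be with known channels. Under the guarantees of \cite{JKS,WG} this number is below one. Proposition~\ref{prop:sep} shows that the receivers are coupled only through one $N\times N$ matrix per code. Finally, Theorem~\ref{thm:vec} proves the conjecture of \cite{WG} for real coefficients, and shows that for complex coefficients the correct threshold is $2S-1$.

{\bf Notations.} We write $[n]=\{1,\dots,n\}$. The norm $\norm{\cdot}$ is Euclidean for vectors and tuples of vectors, and is the operator norm for matrices and linear maps. Spaces of matrices, and of tuples of matrices, carry the Frobenius inner product. A standard Gaussian vector has independent $\mathcal{CN}(0,1)$ coordinates. The symbol $\lesssim$ hides an absolute constant. For a random variable $X\geq0$, the phrase ``$X\lesssim a$ in $p$th mean'' stands for $(\E X^p)^{1/p}\lesssim a$.

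\section{The problem setup}
The sources are partitioned into $J$ groups $\mathcal S_1,\dots,\mathcal S_J$ of sizes $S_1,\dots,S_J$, and the sources in a group share a code. The model of \cite{WG} has $J=1$, and that of \cite{Ahmed} has $J=S$. As in \cite{ARR,JKS}, the Fourier transform turns \eqref{eq:conv} into
\begin{equation}\label{eq:model}
y_{rl}=\sum_{j\in[J]}\sum_{s\in\mathcal S_j}b_l^*h_{rs}\,m_s^*c_l^j+e_{rl},\qquad r\in[R],\ l\in[L].
\end{equation}
Here $h_{rs}\in\CC^K$ and $m_s\in\CC^N$ are the unknown coefficients, and $e$ is noise. The deterministic vectors $b_l\in\CC^K$ describe the kernel subspace and satisfy $\sum_l b_lb_l^*=I_K$. The vectors $c_l^j\in\CC^N$ describe the codes and are independent standard Gaussians.

Stack $h_{1s},\dots,h_{Rs}$ into $h_s\in\CC^{RK}$, and $c_l^1,\dots,c_l^J$ into $c_l\in\CC^{JN}$. Set
\[
Z_0=[Z_0^1,\dots,Z_0^J]\in\CC^{RK\times JN},\qquad Z_0^j=\sum_{s\in\mathcal S_j}h_sm_s^*.
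\]
A superscript $j$ always denotes the block of group $j$. We assume that $Z_0^j$ has rank $S_j$. Let $B_l=I_R\otimes b_l^*$, so that $\sum_lB_l^*B_l=I$. Then \eqref{eq:model} reads $y=\A(Z_0)+e$, where
\[
\A(Z)=(\A_l(Z))_{l\in[L]},\qquad \A_l(Z)=B_lZc_l\in\CC^R.
\]
We use the same symbols $B_l$ and $\A$ for any number of receivers.

Let $U^j$ be the matrix of the $S_j$ left singular vectors of $Z_0^j$, and let $U=[U^1,\dots,U^J]\in\CC^{RK\times S}$. The coherence parameters are
\begin{equation}\label{eq:coh}
\mu^2=\frac LK\max_l\norm{b_l}^2\geq1,\qquad \nu=L\max_l\norm{B_lU}^2.
\end{equation}
The $R\times S$ matrix $B_lU$ is the normalized channel matrix at frequency $l$. Since $\sum_l\norm{B_lU}_F^2=S$, we have $\nu\geq\max\{1,S/R\}$. The gain from several receivers comes from the fact that $\nu$ involves the operator norm of $B_lU$, whose square can be smaller than $\norm{B_lU}_F^2$ by a factor $\min\{R,S\}$.

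\section{Cooperative optimization for joint deconvolution and demixing}
As in \cite{WG}, recovery has two stages. We first recover $Z_0$, and then factor it.

\subsection{Matrix recovery}
Given a bound $\norm{e}\leq\tau$, we solve
\begin{equation}\label{eq:prog}
\min_Z\ \sum_{j\in[J]}\norm{Z^j}_*\qquad\text{s.t.}\qquad\norm{\A(Z)-y}\leq\tau.
\end{equation}
For $J=S$ this is the program of \cite{Ahmed}. For $J=1$ it differs from that of \cite{WG} in that the matrices of all receivers are stacked before the nuclear norm is taken.

The program has $RKJN$ unknowns, but it need not be solved in this form. We use the variational formula for the nuclear norm that is familiar from multi-task learning \cite{AEP}. For $D=\diag(D^1,\dots,D^J)\succeq0$ with $N\times N$ blocks, let $\Sigma(D)$ be the $L\times L$ matrix with entries $\Sigma(D)_{lk}=(b_l^*b_k)(c_k^*Dc_l)$. Write $y^{(r)}=(y_{rl})_l$.

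\begin{proposition}[Separable form]\label{prop:sep}
Let $\tau=0$, and let $D$ solve the convex program
\begin{equation}\label{eq:sep}
\min_{D}\ \tr D+\sum_{r\in[R]}(y^{(r)})^*\Sigma(D)^+y^{(r)}\qquad\text{s.t.}\qquad y^{(r)}\in\range\Sigma(D),\quad r\in[R].
\end{equation}
Then the $K\times JN$ matrices $Z_r=\A^*\big(\Sigma(D)^+y^{(r)}\big)D$, stacked over $r$, solve \eqref{eq:prog}.
\end{proposition}
\begin{proof}
We have $2\norm{Z^j}_*=\min\{\norm{X^j}_F^2+\tr D^j:Z^j=X^j(D^j)^{1/2}\}$, with the minimum attained at $D^j=((Z^j)^*Z^j)^{1/2}$. Insert this in \eqref{eq:prog}. For fixed $D$, the minimization over $X$ splits into one least-norm problem per receiver, for the map $X_r\mapsto\A(X_rD^{1/2})$. This map times its adjoint equals $\Sigma(D)$, which gives the stated value and minimizer.
\end{proof}

With a shared code, \eqref{eq:sep} has $N^2$ real unknowns, whatever $R$, $S$ and $K$ are. Once $D$ is known, each receiver solves a linear system with its own data.

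\subsection{Vector recovery: the number of receivers}
The groups are factored independently, so in this subsection we take $J=1$. Let $H$, $H_r$ and $M$ have the columns $h_s$, $h_{rs}$ and $m_s$, respectively, so that $Z_0=HM^*$. Suppose that the coefficients lie in $\FF\in\{\mathbb R,\CC\}$. If $H$ and $M$ have rank $S$, the factorizations of $Z_0$ with $S$ sources are
\begin{equation}\label{eq:T}
H'=HT,\qquad M'=MT^{-*},\qquad T\in GL_S(\FF).
\end{equation}
The \emph{one-sided} constraints of \cite{WG} are $\norm{h_{rs}}=1$ for all $r,s$. The \emph{two-sided} constraints add $\norm{m_s}=1$ for all $s$. We call $(H,M)$ \emph{identifiable} if every factorization that obeys the constraints agrees with it up to a permutation of the sources and one unimodular scalar per source. ``Almost every'' refers to the uniform measure on the product of the unit spheres.

\begin{theorem}\label{thm:vec}
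Let $K\geq2$ and $N\geq S\geq2$. Put $R_*=S$ if $\FF=\mathbb R$, and $R_*=2S-1$ if $\FF=\CC$.
\begin{enumerate}
\item Under the two-sided constraints, almost every $(H,M)$ is identifiable if $R\geq R_*$, and almost no $(H,M)$ is identifiable if $R<R_*$.
\item Let $S\geq3$ and let $M$ have rank $S$. Under the one-sided constraints, $(H,M)$ is identifiable for almost every $H$ if and only if $R\geq R_*+1$.
\end{enumerate}
\end{theorem}

The real thresholds $S$ and $S+1$ are the ones observed numerically in \cite{WG}. The proof is in Section~\ref{sec:vec}. The theorem concerns uniqueness, not computation. At the end of that section we note that a group of at most $\sqrt R$ sources can be factored by linear algebra.

\subsection{Matrix recovery guarantees}
\begin{theorem}\label{thm:main}
There is an absolute constant $a_0$ with the following property. Fix $Z_0$ and $\omega\geq1$, and put $t=\omega\log(2RL)$. Assume that
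\begin{equation}\label{eq:main}
L\geq a_0\big(\mu^2K(S+t)+\nu(N+t)\big).
\end{equation}
Then, with probability $1-\mathcal O(e^{-t})$, for all $\tau\geq0$ and all $e$ with $\norm e\leq\tau$, every minimizer $\hat Z$ of \eqref{eq:prog} satisfies
\[
\norm{\hat Z-Z_0}_F\lesssim\tau\sqrt{S\max\Big\{1,\frac{\mu^2KN}{L}\Big\}}.
\]
In particular, $Z_0$ is the unique minimizer when $\tau=0$.
\end{theorem}

Neither $J$ nor the singular values of $Z_0$ appear in \eqref{eq:main}. For $R=1$ we have $\nu\leq S\mu_H^2$, where $\mu_H^2=L\max_{l,s}|b_l^*u_s|^2$ is the usual coherence of the columns $u_s$ of $U$. So in that case we recover the scaling of \cite{JKS,WG}. The factor $\sqrt{KN/L}$ in the error reflects the ill-conditioning exhibited in \cite{KS}. With more receivers, $\nu$ decreases.

\begin{corollary}\label{cor:rand}
Let $K\geq2$. Let the $h_{rs}\in\FF^K$ be independent of each other and of the codes, and either Gaussian with covariance $I/K$ or uniform on the unit sphere. Let the messages be fixed and linearly independent within each group. If
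\[
RK\gtrsim\max_jS_j+t\qquad\text{and}\qquad L\gtrsim\mu^2\Big((S+t)K+(N+t)+\frac{(S+t)(N+t)}R\Big)
\]
with sufficiently large absolute constants, then the conclusion of Theorem~\ref{thm:main} holds.
\end{corollary}

Kernels supported on $K$ known delays have $\mu=1$. For these, and for $S,N\geq t$, the condition on $L$ is \eqref{eq:rate}. It cannot be improved.

\begin{proposition}\label{prop:lower}
Let $K\geq2$ and $S_j\leq\min\{RK,N\}$, and fix arbitrary vectors $b_l$ and $c_l$. Let $\mathcal X$ be the set of complex pairs $(H,M)$ with $\operatorname{rank}Z_0^j=S_j$ for all $j$, taken with no normalization, with one-sided constraints, or with two-sided constraints. Suppose that $\A(Z_0)$ determines $Z_0$ within $\mathcal X$ for a subset of $\mathcal X$ of positive measure. Then $5L\geq SK+N+SN/R$.
\end{proposition}

Both statements are proved in Appendix~\ref{app:proofs}. The case $R=1$ of the proposition shows that a receiver working alone needs $L\gtrsim S(K+N)$ when $S\leq\min\{K,N\}$. Some coupling between the receivers is therefore unavoidable. Table~\ref{tab} compares the results.

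\begin{table}[h]
\caption{Samples per receiver for random kernels, when $\mu=1$, $S,N\geq t$ and $RK\gtrsim S$.}
\label{tab}
\centering
\begin{tabular}{|c|c|c|c|}
\hline
\bfseries Result & \bfseries Receivers & \bfseries Codes & \bfseries Order of $L$\\ \hline\hline
\cite{JKS} & one & $J=S$ & $S(K+N)\,\mathrm{polylog}\,L$\\ \hline
\cite{Ahmed} & joint & $J=S$ & numerical evidence\\ \hline
\cite{WG} & separate & $J=1$ & $S(K+N)\,\mathrm{polylog}\,L$\\ \hline
Corollary~\ref{cor:rand} (sufficient) & joint & any $J$ & $SK+N+SN/R$\\ \hline
Proposition~\ref{prop:lower} (necessary) & any method & any $J$ & $SK+N+SN/R$\\ \hline
\end{tabular}
\end{table}

\section{Proof of the main theorem}
Like \cite{ARR,LS,JKS,WG}, we verify a local isometry property and exhibit an inexact dual certificate. The new difficulty is that all $R$ measurements at frequency $l$ involve the same vector $c_l$. There are only $L$ independent samples, which may be far fewer than the $SN$ message entries. Nor can we afford to split them into the logarithmically many batches of the Golfing Scheme \cite{Gross}.

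We use instead a variant of the least-squares certificate of \cite{CR}, with a deterministic correction that centers it. Its derivative with respect to the codes is bounded by two operator norms of the certificate itself. An inequality of Maurey and Pisier bounds these norms, in turn, by an explicit term plus a small multiple of the derivative. This closes the estimate. For matrix completion, certificates that reuse samples have been analyzed by other means in \cite{DC,Hariri}. The standard Gaussian facts (G1)--(G4) that we use are stated in Appendix~\ref{app:gauss}.

\subsection{Preliminary Definitions}
Put $\beta=\mu^2K/L$, $\alpha=\nu/L$ and $\epsilon=a_0^{-1/2}$. Then $\norm{B_l}^2\leq\beta$ and $\norm{B_lU}^2\leq\alpha$, and \eqref{eq:main} becomes
\begin{equation}\label{eq:eps}
\beta(S+t)+\alpha(N+t)\leq\epsilon^2.
\end{equation}
In particular, $K,S,J,N,t\leq\epsilon^2L$. Put $R_0=\lceil S+t\rceil$ and $q=\lceil a_1t\rceil$, where the absolute constant $a_1\geq4$ is fixed in \eqref{eq:crude} below. Afterwards $\epsilon$ is taken small. The constants hidden in $\lesssim$ never depend on $\epsilon$. By Markov's inequality, a bound in $q$th mean holds, with a larger constant, outside an event of probability $e^{-q}$.

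\textbf{Solution space.} The codes are rotation invariant, so we may assume that the right singular vectors of $Z_0^j$ are the first $S_j$ coordinate vectors. Call the first $S_j$ columns of block $j$ \emph{signal columns} and the others \emph{idle columns}. Write $X=X^{\rm sig}+X^{\rm idle}$ accordingly. Let $W_0$ be the matrix whose signal columns are the columns of $U$ and whose idle columns vanish. It is the blockwise sign of $Z_0$, and $\norm{W_0}_F=\sqrt S$.

\begin{definition}
The solution space $\T$ consists of the matrices in $\CC^{RK\times JN}$ whose idle columns in block $j$ lie in $\range U^j$, for every $j$. We write $\Gamma=\PT\A^*\A\PT$, regarded as an operator on $\T$.
\end{definition}

\textbf{The matrix of a dual vector.} Let $C\in\CC^{L\times JN}$ have the rows $c_l^*$. For $z=(z_l)_{l\in[L]}$ with $z_l\in\CC^R$, define
\[
\Lambda(z)=[B_1^*z_1,\dots,B_L^*z_L]\in\CC^{RK\times L}.
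\]
This too makes sense for any number of receivers. In particular, $\Lambda(g)=[g_1b_1,\dots,g_Lb_L]$ for $g\in\CC^L$. We have
\begin{equation}\label{eq:elem}
\A^*z=\Lambda(z)C,\qquad\norm{\Lambda(z)}_F\leq\sqrt\beta\norm z,\qquad\norm{\Lambda(z)g}\leq\norm{\Lambda(g)}\norm z,\qquad\norm\A\leq\norm C_F.
\end{equation}
The third relation holds because the part of $\Lambda(z)g$ belonging to receiver $r$ is $\Lambda(g)z^{(r)}$. For a tuple of matrices $F=(F_l)_l$ we abbreviate $Fc=(F_lc_l)_l$.

\textbf{Local Isometry Property (LIP).} We say that $C$ has the LIP if $\norm{\Gamma-I}\leq1/2$. We denote by $\gamma$ the least number $\gamma\geq1$ such that $\norm{\A(X)}\leq\gamma\sum_j\norm{X^j}_F$ for all $X$.

\subsection{Sufficient conditions for recovery}
The following criterion is standard \cite{Gross,JKS,WG}.

\begin{lemma}\label{lem:suff}
Suppose that $C$ has the LIP, and that some $Y=\A^*z$ satisfies
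\begin{equation}\label{eq:cert}
\norm{\PT Y-W_0}_F\leq\frac1{8\gamma},\qquad\max_j\norm{(\PP Y)^j}\leq\frac14.
\end{equation}
Then every minimizer of \eqref{eq:prog} obeys $\norm{\hat Z-Z_0}_F\lesssim\tau\gamma(1+\norm z)$.
\end{lemma}
\begin{proof}
Let $V=\hat Z-Z_0$ and $n_\perp=\sum_j\norm{(\PP V)^j}_*$. Since $\norm{\A(V)}\leq2\tau$, the LIP gives $\norm{\PT V}_F\leq2(2\tau+\gamma n_\perp)$. Optimality and the subgradient inequality for the nuclear norm give $n_\perp\leq-\re\langle W_0,V\rangle$. Writing $W_0=(W_0-\PT Y)-\PP Y+\A^*z$, we obtain
\[
n_\perp\leq\frac{2\tau+\gamma n_\perp}{4\gamma}+\frac{n_\perp}4+2\tau\norm z.
\]
Hence $n_\perp\leq\tau(1+4\norm z)$. The claim follows from $\norm V_F\leq\norm{\PT V}_F+n_\perp$.
\end{proof}

\subsection{Local Isometry Property}
We need a bound for Gaussian block matrices in which the logarithm multiplies only the norm of a single block. For scalar blocks, bounds of this kind are due to Bandeira and van Handel \cite{BvH}. The proof, in Appendix~\ref{app:proofs}, applies the Fock space method of Bandeira, Kunisky, Nizi\'c-Nikolac, Pesenti and Wang \cite{Fock}.

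\begin{lemma}\label{lem:block}
Let $G=[g_{ln}A_{ln}]_{l,n}$ be a block matrix with $n_0$ columns in total, where the blocks $A_{ln}$ are deterministic and the $g_{ln}$ are independent $\mathcal{CN}(0,1)$ variables. Let $p\geq\max\{1,\log n_0\}$ be an integer, and put
\[
\sigma_1^2=\max_n\Big\lVert\sum_lA_{ln}^*A_{ln}\Big\rVert,\quad\sigma_2^2=\max_l\Big\lVert\sum_nA_{ln}A_{ln}^*\Big\rVert,\quad\sigma_*=\max_{l,n}\norm{A_{ln}},\quad\sigma=\sigma_2+\sqrt p\,\sigma_*.
\]
Then $\norm{G^*G-\E G^*G}\lesssim\sigma(\sigma_1+\sigma)$ and $\norm G\lesssim\sigma_1+\sigma$ in $p$th mean.
\end{lemma}

\begin{definition}
Let $\mathcal K=\bigoplus_{n\in[JN]}\mathcal K_n$ be a Hilbert space of dimension at most $e^{4t}$. Let $\Phi$ map $\xi\in\mathcal K$ to the matrix whose $n$th column is $\Phi_n\xi_n$, where the $\Phi_n$ are linear and the number of receivers is arbitrary. We call $\Phi$ admissible if
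\[
\max_n\norm{\Phi_n}\leq1\qquad\text{and}\qquad\max_l\Big\lVert\sum_nB_l\Phi_n\Phi_n^*B_l^*\Big\rVert\leq\epsilon^2.
\]
\end{definition}

The inclusion map of $\T$ is admissible. Indeed, the signal columns contribute at most $\beta S$ to the last norm, and the idle columns at most $N\norm{B_lUU^*B_l^*}\leq\alpha N$.

\begin{lemma}\label{lem:lip}
The following bounds hold in $q$th mean.
\begin{enumerate}
\item For admissible $\Phi$, we have $\norm{\Phi^*\A^*\A\Phi-\Phi^*\Phi}+\max_l\norm{\A_l\Phi}\lesssim\epsilon$.
\item We have $\gamma\lesssim1+\sqrt{\beta N}$.
\item If $\zeta_1,\dots,\zeta_L$ are independent standard Gaussian vectors in $\CC^k$ with $k\leq R_0$, then $\norm{\Lambda(\zeta)}\lesssim1$.
\end{enumerate}
In particular, $C$ has the LIP with probability at least $1-e^{-q}$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:block} with $p=q$. In every case $\sqrt q\,\sigma_*\leq\sqrt{q\beta}\lesssim\epsilon$. A maximum over $l$ or $j$ costs only a factor $L^{1/q}\lesssim1$.

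The matrix $\A\Phi=[c_{ln}B_l\Phi_n]_{l,n}$ has $\sigma_1\leq1$ and $\sigma_2\leq\epsilon$, and its expected Gram matrix is $\Phi^*\Phi$. Its single block row $\A_l\Phi$ has $\sigma_1\leq\sqrt\beta$. This proves 1). The restriction of $\A$ to one group is $[c^j_{ln}B_l]_{l,n}$, with $\sigma_1=1$ and $\sigma_2^2\leq\beta N$. This proves 2). Finally, $\Lambda(\zeta)=[\zeta_{lr}b_l]_{r,l}$ has $\sigma_1^2\leq\beta R_0\lesssim1$ and $\sigma_2=1$. This proves 3).
\end{proof}

\subsection{Constructing the Dual Certificate}
Let $\Theta=(\Theta_l)_l$ be a tuple of deterministic $R\times JN$ matrices whose idle columns vanish, and let $\eta=1/L$. Define $W\in\T$ and $z$, as functions of $C$, by
\begin{equation}\label{eq:def}
F_l=\Theta_l+B_lW,\qquad z=Fc,\qquad\PT\A^*z+\eta W=W_0.
\end{equation}
This system has the unique solution
\begin{equation}\label{eq:sol}
W=(\Gamma+\eta)^{-1}\big(W_0-\PT\A^*(\Theta c)\big),\qquad z=\Theta c+\A(W).
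\end{equation}
The certificate will be $Y=\A^*z$. The term $\eta W$ serves only to make $W$ a smooth function of $C$ with polynomial growth. Since $0\preceq\A(\Gamma+\eta)^{-1}\PT\A^*\preceq I$, we have
\begin{equation}\label{eq:z}
\norm z\leq\norm{\Theta c}+\langle W_0,(\Gamma+\eta)^{-1}W_0\rangle^{1/2}.
\end{equation}

\subsubsection{Centering}
We choose $\Theta$ to cancel the correlation between $W$ and each individual sample. The correction is analogous to the Onsager term in message passing \cite{DMM}.

\begin{lemma}\label{lem:center}
There is a choice of $\Theta$ such that
\begin{equation}\label{eq:fix}
\Theta_l=B_lW_0-\E\big[B_lW(c_lc_l^*-I)\big],\qquad l\in[L].
\end{equation}
For this choice $\E W=0$, $\E z=0$ and $\norm\Theta_F\lesssim\sqrt S$. Moreover, $\norm W_F+\norm z\lesssim\sqrt S$ in second mean.
\end{lemma}
\begin{proof}
For a square integrable random element $X$ of $\T$, put $\mathcal N(X)=(\E[B_lX(c_lc_l^*-I)])_l$. For every deterministic tuple $\Psi$,
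\[
\langle\Psi,\mathcal N(X)\rangle=\E\Big\langle\sum_l\PT\big(B_l^*\Psi_l(c_lc_l^*-I)\big),X\Big\rangle.
\]
The summands are independent and centered. The $l$th has variance at most $\E[\norm{\A_l\PT}^2\norm{\Psi_lc_l}^2]\lesssim\epsilon^2\norm{\Psi_l}_F^2$, by Lemma~\ref{lem:lip} and Cauchy--Schwarz. Therefore
\begin{equation}\label{eq:N}
\norm{\mathcal N(X)}_F\lesssim\epsilon\,(\E\norm X_F^2)^{1/2}.
\end{equation}

Let $\chi=1+\norm{(\Gamma+\eta)^{-1}}$. Under the LIP $\chi\leq3$, and always $\chi\leq1+L$. Hence $\E\chi^4\lesssim1$. By \eqref{eq:sol}, $W$ is affine in $\Theta$. Its constant part has norm at most $\chi\sqrt S$. Its linear part has norm at most $\chi\norm{\Theta c}$, which is $\lesssim\norm\Theta_F$ in second mean. By \eqref{eq:N}, the right side of \eqref{eq:fix} is thus an affine function of $\Theta$ with Lipschitz constant $\mathcal O(\epsilon)\leq1/2$, and its value at $0$ has norm $\lesssim\sqrt S$.

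This function preserves the space of tuples with vanishing idle columns. Indeed, changing the sign of the idle columns of $C$ changes the sign of the idle columns of $W$, and hence of $B_lW(c_lc_l^*-I)$. So there is a fixed point, and it satisfies $\norm\Theta_F\lesssim\sqrt S$. The moment bounds follow from the preceding estimates and \eqref{eq:z}.

At the fixed point, $\E[z_lc_l^*]=\Theta_l+B_l\E W+\mathcal N(W)_l=B_l(W_0+\E W)$. Hence $\E\A^*z=W_0+\E W$. Taking expectations in the last equation of \eqref{eq:def} gives $(1+\eta)\E W=0$. Finally, replacing $C$ by $-C$ fixes $W$ and changes the sign of $z$, so $\E z=0$.
\end{proof}

From now on $\Theta$ is this fixed point.

\subsubsection{Sensitivity Bound}
The central quantity of the proof is
\[
\rho=\rho(C)=\max_l\norm{F_l}+\norm{\Lambda(z)}.
\]
Let $C'$ be another code matrix, and mark the objects computed from it by primes. Subtracting the two copies of \eqref{eq:def} gives
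\begin{equation}\label{eq:diff}
\begin{aligned}
z-z'&=\A(W-W')+F'(c-c'),\\
(\Gamma+\eta)(W-W')&=-\PT\big[\A^*(F'(c-c'))+\Lambda(z')(C-C')\big].
\end{aligned}
\end{equation}
If $C$ has the LIP, it follows that for every $C'$,
\begin{equation}\label{eq:lipschitz}
\norm{W-W'}_F+\norm{z-z'}\lesssim\norm{F'(c-c')}+\norm{\Lambda(z')(C-C')}_F\leq\rho(C')\norm{C-C'}_F.
\end{equation}
Letting $C'\to C$ in \eqref{eq:diff} gives the derivatives in a direction $\dot C$:
\begin{equation}\label{eq:der}
\dot z=\A(\dot W)+F\dot c,\qquad(\Gamma+\eta)\dot W=-\PT\big[\A^*(F\dot c)+\Lambda(z)\dot C\big].
\end{equation}

We record a crude bound for use on exceptional events. We have $\norm\A\leq\norm C_F$, $\norm{(\Gamma+\eta)^{-1}}\leq L$ and $\norm\Theta_F\lesssim\sqrt L$. So $W$, $z$ and their first derivatives are bounded by a fixed polynomial in $L$ and $\norm C_F$. Since $C$ has at most $L^3$ entries, this polynomial is $\lesssim L^{a_2}$ in fourth mean, for an absolute exponent $a_2$. We fix $a_1=2a_2+4$, so that
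\begin{equation}\label{eq:crude}
L^{a_2}e^{-q/2}\leq e^{-t}.
\end{equation}

\begin{lemma}\label{lem:rho}
We have $\E\rho\lesssim\sqrt\alpha$.
\end{lemma}
\begin{proof}
We compare the derivative of $W$ with a standard Gaussian matrix. A direct comparison would lose a factor when $R\gg R_0$, so we first mix the receivers down to $R_0$. The mixing is used only in this proof.

\emph{Step 1: mixing the receivers.} Fix $\Omega\in\CC^{R_0\times R}$ until Step 5. Write $\Omega z=(\Omega z_l)_l$, and write $\Omega X$ for $(\Omega\otimes I_K)X$ when $X$ has $RK$ rows. This operation commutes with $B_l$, $\A$, $\A^*$ and $\Lambda$. Define
\[
\rho_\Omega=\max_l\norm{\Omega F_l}+\norm{\Lambda(\Omega z)},\qquad\kappa=1+\max_j\norm{\Omega U^j}+\alpha^{-1/2}\max_l\norm{\Omega B_lU}.
\]
Let $\mathcal K$ be the space of pairs $(X_1,X_2)$, where $X_1\in\CC^{R_0K\times JN}$ is supported on the signal columns and $X_2\in\T$ is supported on the idle columns. Put
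\[
\Phi(X_1,X_2)=X_1+\kappa^{-1}\Omega X_2,\qquad\widetilde W=(\Omega W^{\rm sig},\kappa W^{\rm idle})\in\mathcal K.
\]
Then $\Phi\widetilde W=\Omega W$. The map $\Phi$ is admissible: each $\Phi_n$ is a contraction, the signal columns contribute at most $\beta S$, and the idle columns contribute at most $N\kappa^{-2}\norm{\Omega B_lU}^2\leq\alpha N$.

\emph{Step 2: the comparison matrix is small.} Let $\Xi=\Phi\xi$, where $\xi$ is standard Gaussian in $\mathcal K$ and independent of $C$. Define
\[
\theta(C)=\max_l\norm{\A_l\Phi}+\E_\xi\Big[\max_l\norm{B_l\Xi}+\norm{\Lambda(\A(\Xi))}\Big].
\]
We claim that $\theta\lesssim\epsilon$ in $q$th mean. The first term is covered by Lemma~\ref{lem:lip}. For a unit vector $u\in\CC^{R_0}$, admissibility shows that $\norm{u^*B_l\Xi}$ has mean at most $\epsilon$ and is $\sqrt\beta$-Lipschitz in $\xi$. By (G1), applied over all $l$ and a net of vectors $u$,
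\[
\max_l\norm{B_l\Xi}\lesssim\epsilon+\sqrt{\beta(R_0+q)}\lesssim\epsilon\qquad\text{in $q$th mean}.
\]
Given $\Xi$, the map $C\mapsto\A(\Xi)$ has norm $\max_l\norm{B_l\Xi}$. By (G2) and part 3) of Lemma~\ref{lem:lip}, $\norm{\Lambda(\A(\Xi))}\lesssim\epsilon$ in $q$th mean over $(C,\xi)$. Jensen's inequality now gives the claim.

\emph{Step 3: the derivative of $\widetilde W$.} Let $\lambda(C)$ be the norm of the derivative of $\widetilde W$ at $C$, as a real-linear map into $\mathcal K$. Let $\mathcal E$ be the event on which $C$ has the LIP, $\norm{\Phi^*\A^*\A\Phi-\Phi^*\Phi}\leq1/2$, and $\theta\lesssim\epsilon$. Its complement has probability at most $3e^{-q}$. We show that
\begin{equation}\label{eq:lambda}
\lambda\lesssim\kappa\rho+\rho_\Omega\qquad\text{on }\mathcal E.
\end{equation}
Let $\lVert\dot C\rVert_F=1$. By \eqref{eq:der} and the LIP, $\lVert\dot W\rVert_F\lesssim\rho$. This bounds the second component of the derivative. Since $\norm{\A\Phi}\leq2$, it also gives $\lVert\A(\Omega\dot W^{\rm idle})\rVert\lesssim\kappa\rho$.

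For the first component put $X=\Omega\dot W^{\rm sig}$. The projection $\PT$ does not change signal columns. We take these columns in the second equation of \eqref{eq:der}, apply $\Omega$, and pair with $X$:
\[
\norm{\A(X)}^2+\eta\norm X_F^2=-\big\langle\A(X),\A(\Omega\dot W^{\rm idle})+\Omega F\dot c\big\rangle-\big\langle X,\Lambda(\Omega z)\dot C\big\rangle.
\]
Since $X=\Phi(X,0)$, on $\mathcal E$ we have $\frac12\norm X_F^2\leq\norm{\A(X)}^2\leq\frac32\norm X_F^2$. Hence $\norm X_F\lesssim\kappa\rho+\rho_\Omega$, which proves \eqref{eq:lambda}.

Off $\mathcal E$, we bound $\lambda$ by $\kappa+\norm\Omega$ times the norm of the derivative of $W$. H\"older's inequality and \eqref{eq:crude} then give
\begin{equation}\label{eq:delta}
\delta:=\E[\theta\lambda]\lesssim\epsilon\,(\kappa\,\E\rho+\E\rho_\Omega)+(\kappa+\norm\Omega)e^{-t}.
\end{equation}

\emph{Step 4: $\delta$ controls $\rho_\Omega$.} We start with $\Theta$. For a unit vector $v\in\CC^{JN}$, let $\partial_v$ be the Wirtinger derivative with respect to $c_l$ in the direction $v$. By (G4),
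\[
\E\big[\Omega B_lW(c_lc_l^*-I)\big]v=\E\big[\Omega B_l(\partial_vW)c_l\big]=\E\big[\A_l\Phi\,\partial_v\widetilde W\big].
\]
Since $\lVert\partial_v\widetilde W\rVert\leq\lambda$, this vector has norm at most $\delta$. Also $\norm{\Omega B_lW_0}=\norm{\Omega B_lU}\leq\kappa\sqrt\alpha$. So \eqref{eq:fix} gives $\max_l\norm{\Omega\Theta_l}\leq\kappa\sqrt\alpha+\delta$.

Now let $\dot C$ be an independent copy of $C$. Given $C$, the matrix $\Omega\dot W$ is the image under $\Phi$ of a real-linear function of $\dot C$ of norm $\lambda$. By (G2),
\[
\E_{\dot C}\Big[\max_l\lVert B_l\Omega\dot W\rVert+\lVert\Lambda(\A(\Omega\dot W))\rVert\Big]\leq\theta\lambda.
\]
Likewise, (G2) and part 3) of Lemma~\ref{lem:lip} give $\E_{\dot C}\norm{\Lambda(\Omega F\dot c)}\lesssim\max_l\norm{\Omega F_l}$. Both $W$ and $z$ are centered. Hence the Maurey--Pisier inequality (G3) and the formula for $\dot z$ in \eqref{eq:der} yield
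\[
\E\max_l\norm{\Omega F_l}\leq\max_l\norm{\Omega\Theta_l}+\frac\pi2\delta,\qquad\E\norm{\Lambda(\Omega z)}\lesssim\delta+\E\max_l\norm{\Omega F_l}.
\]
Altogether, $\E\rho_\Omega\lesssim\kappa\sqrt\alpha+\delta$. We insert \eqref{eq:delta} and absorb the finite term $\epsilon\E\rho_\Omega$ into the left side. Since $e^{-t}\leq1/L\leq\sqrt\alpha$, the result is
\begin{equation}\label{eq:close}
\E\rho_\Omega\lesssim\kappa(\sqrt\alpha+\epsilon\,\E\rho)+\norm\Omega e^{-t}.
\end{equation}

\emph{Step 5: averaging over $\Omega$.} Let $\Omega$ have independent $\mathcal{CN}(0,1/R_0)$ entries. For a fixed $x$ in $\CC^R$ or $\CC^{RK}$, the Gaussian vector $\Omega x$ satisfies $\E\norm{\Omega x}^2=\norm x^2$, and hence $\E\norm{\Omega x}\gtrsim\norm x$. Testing the two norms in $\rho$ on vectors that attain them gives $\rho(C)\lesssim\E_\Omega\rho_\Omega(C)$ for every $C$.

The function $\norm{\Omega x}$ is $\norm x/\sqrt{R_0}$-Lipschitz in the standard Gaussian matrix $\sqrt{R_0}\,\Omega$. Each of the $J+L$ matrices $U^j$ and $\alpha^{-1/2}B_lU$ is a contraction with at most $S$ columns. So (G1) with nets gives $\E_\Omega\kappa\lesssim1+\sqrt{(S+t)/R_0}\lesssim1$. Finally, $\E_\Omega\norm\Omega e^{-t}\leq\sqrt R\,e^{-t}\leq\sqrt\alpha$.

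Averaging \eqref{eq:close} therefore gives $\E\rho\lesssim\sqrt\alpha+\epsilon\,\E\rho$. Since $\E\rho$ is finite, the lemma follows for small $\epsilon$.
\end{proof}

\subsubsection{Outer Space Bound}
Call a vector $v\in\CC^{JN}$ a \emph{test vector} if it is zero, or if it has unit norm and is supported on the idle coordinates of one block. We first bound $Yv$ for a single test vector, with constant probability. The argument is of leave-one-out type, as in \cite{DC}. Removing one Gaussian direction for each point of a net is also used in \cite{SZ}.

\begin{lemma}\label{lem:one}
For every test vector $v$ there is a set $\mathcal G_v$ of code matrices, of probability at least $1/2$, on which
\[
\rho\lesssim\sqrt\alpha,\qquad\norm W_F+\norm z\lesssim\sqrt S,\qquad\norm{\Lambda(Cv)}\lesssim1,\qquad\norm{\Lambda(z)Cv}\lesssim\epsilon.
\]
\end{lemma}
\begin{proof}
By Lemmas~\ref{lem:lip}, \ref{lem:center} and \ref{lem:rho} and Markov's inequality, the first three bounds hold with probability at least $3/4$, together with the LIP and $\norm{\Theta c}\lesssim\sqrt S$. It remains to prove the last bound for $v\neq0$.

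Let $g=Cv$ and $C'=C(I-vv^*)$. Then $g$ is standard Gaussian and independent of $C'$. By \eqref{eq:elem} and Markov's inequality conditional on $C'$, with probability at least $3/4$,
\begin{equation}\label{eq:loo}
\norm{\Lambda(z')g}^2\leq4\norm{\Lambda(z')}_F^2\leq4\beta\norm{z'}^2.
\end{equation}
We work on the intersection of these two events.

The map $\Pi X=X(I-vv^*)$ is an orthogonal projection on $\T$ that fixes $W_0$, and $\Gamma'=\Pi\Gamma\Pi$. By the LIP of $C$, we have $\Gamma'\succeq\frac12I$ on the range of $\Pi$. Also $\Theta c'=\Theta c$. Thus \eqref{eq:z} gives $\norm{z'}\lesssim\sqrt S$, and \eqref{eq:loo} gives $\norm{\Lambda(z')g}\lesssim\sqrt{\beta S}\leq\epsilon$.

Multiply the last equation of \eqref{eq:def}, written for $C'$, on the right by $v$. Since $C'v=0$ and $W_0v=0$, we get $W'v=0$. Hence $F_l'v=0$ for all $l$, that is, $F'(c-c')=0$. The first inequality in \eqref{eq:lipschitz} now gives $\norm{z-z'}\lesssim\norm{\Lambda(z')g}\lesssim\epsilon$. By \eqref{eq:elem},
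\[
\norm{\Lambda(z)g}\leq\norm{\Lambda(z')g}+\norm{\Lambda(g)}\norm{z-z'}\lesssim\epsilon.\qedhere
\]
\end{proof}

Gaussian concentration makes the bound uniform in $v$ and raises its probability.

\begin{lemma}\label{lem:outer}
With probability $1-\mathcal O(e^{-t})$, the matrix $C$ has the LIP, $\norm W_F+\norm z\lesssim\sqrt S$, and $\max_j\norm{(\PP\A^*z)^j}\lesssim\epsilon$.
\end{lemma}
\begin{proof}
In each block choose a $\frac12$-net of the unit test vectors. The nets contain at most $J\cdot25^N$ vectors in total. By (G1) and a union bound, with probability $1-\mathcal O(e^{-t})$ the matrix $C$ has the LIP, lies within Frobenius distance $\sqrt t$ of $\mathcal G_0$, and lies within distance $\sqrt{4N+2t}$ of $\mathcal G_v$ for every $v$ in the nets.

First take $C'\in\mathcal G_0$ within distance $\sqrt t$ of $C$. By \eqref{eq:lipschitz}, $\norm{W-W'}_F+\norm{z-z'}\lesssim\sqrt{\alpha t}\leq\epsilon$. This gives $\norm W_F+\norm z\lesssim\sqrt S$. By \eqref{eq:elem} it also gives
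\[
\norm{\Lambda(z)}\leq\norm{\Lambda(z')}+\sqrt\beta\norm{z-z'}\lesssim\sqrt\alpha\,(1+\sqrt{\beta t})\lesssim\sqrt\alpha.
\]
Next fix $v$ in a net, and take a new $C'\in\mathcal G_v$ within distance $\sqrt{4N+2t}$ of $C$. We have
\[
\Lambda(z)Cv=\Lambda(z)(C-C')v+\Lambda(z-z')C'v+\Lambda(z')C'v.
\]
The first term has norm $\lesssim\sqrt{\alpha(N+t)}\leq\epsilon$. The second has norm at most $\norm{\Lambda(C'v)}\norm{z-z'}\lesssim\sqrt{\alpha(N+t)}$, by \eqref{eq:elem} and \eqref{eq:lipschitz}. The third has norm $\lesssim\epsilon$ because $C'\in\mathcal G_v$.

So the idle columns of each block of $\A^*z=\Lambda(z)C$ form a matrix of norm $\lesssim\epsilon$. The nonzero part of $(\PP\A^*z)^j$ is this matrix multiplied on the left by the projection $I-U^j(U^j)^*$.
\end{proof}

\subsection{Proof of Th.~\ref{thm:main}}
With probability $1-\mathcal O(e^{-t})$, the conclusions of Lemma~\ref{lem:outer} hold and $\gamma\lesssim1+\sqrt{\beta N}$. Put $Y=\A^*z$. By \eqref{eq:def},
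\[
\gamma\norm{\PT Y-W_0}_F=\frac{\gamma\norm W_F}L\lesssim\frac{\sqrt{NS}}L\leq\epsilon^2.
\]
Hence both conditions in \eqref{eq:cert} hold when $\epsilon$ is a small enough absolute constant. Lemma~\ref{lem:suff} gives $\lVert\hat Z-Z_0\rVert_F\lesssim\tau(1+\sqrt{\beta N})\sqrt S$, which is the assertion.\hfill$\square$

\section{Proof of the vector recovery theorem}\label{sec:vec}
Let $d=\dim_{\mathbb R}\FF$, so that $R_*=d(S-1)+1$. All dimensions in this section are real. A normalized factorization \eqref{eq:T} is a trivial modification of $(H,M)$ exactly when $T$ is monomial, meaning that it has one nonzero entry in each row and column. Almost every $M$ has rank $S$. So does almost every $H$ when $R\geq R_*-1$, since then $RK\geq S$.

We use one observation repeatedly. Let $G$ range over the matrices with $S$ unit columns $g_s\in\FF^n$, where $n\geq2$, and let $X$ be Hermitian with $X_{sk}\neq0$ for some $s\neq k$. Then $\tr(GXG^*)$ is not constant, because its average over the other columns is $\tr X+2\re(X_{sk}g_k^*g_s)$. The product of spheres is a connected analytic manifold, so
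\begin{equation}\label{eq:obs}
\text{every level set of }G\mapsto\tr(GXG^*)\text{ has codimension at least one.}
\end{equation}

\subsection{Sufficient number of receivers}
We count dimensions, as is done for phase retrieval in \cite{BCE}. See \cite{BCR} for the dimension theory of semialgebraic sets. Consider the pairs $(v,H)$ such that $v\in\FF^S$ has at least two nonzero entries and $\norm{H_rv}=1$ for all $r$. For fixed $v$, \eqref{eq:obs} with $X=vv^*$ shows that these $H$ form a set of codimension at least $R$. Hence, for almost every $H$, the set $\mathcal V_H$ of such $v$ is empty or has dimension at most $dS-R$.

The set $\mathcal V_H$ is a union of orbits of the unimodular scalars, each of dimension $d-1$. If $R\geq R_*+1$, then $dS-R<d-1$, so $\mathcal V_H$ is empty. Every $T$ that preserves the one-sided constraints is then monomial.

If $R=R_*$, then $dS-R=d-1$, so $\mathcal V_H$ consists of finitely many orbits. Thus only finitely many $T$ preserve the one-sided constraints, up to unimodular factors in the columns. This list does not depend on $M$. If such a $T$ is not monomial, then $T^{-*}$ has a column $v$ with at least two nonzero entries. By \eqref{eq:obs}, $\norm{Mv}\neq1$ for almost every $M$, so the two-sided constraints exclude $T$. This proves both sufficiency claims.

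\subsection{Necessity under two-sided constraints}
It suffices to treat $R=R_*-1=d(S-1)$, since a second factorization survives the removal of receivers. There are now as many equations as unknowns, so we use a parity argument.

Let $\mathcal M$ be the quotient of $GL_S(\FF)$ by right multiplication with monomial matrices. It is a manifold of dimension $dS(S-1)=RS$. Its points are the unordered systems of rank-one idempotents $\Pi_s=Te_se_s^*T^{-1}$, where the $e_s$ are the coordinate vectors. Define
\[
\psi_{rs}=\norm{H_r\Pi_sM^*}_F^2=\norm{h'_{rs}}^2\norm{m'_s}^2.
\]
Relabeling the idempotents permutes the columns of $\psi$. So $\psi$ is a section of a real vector bundle of rank $RS$ over $\mathcal M$, and so is the all-ones matrix $\mathbf 1$. The zeros of $\psi-\mathbf 1$ correspond to the factorizations that obey the two-sided constraints, modulo trivial modifications.

The zero at $T=I$ is nondegenerate for almost every $(H,M)$. To see this, use the chart $T=I+X$, where $X$ has zero diagonal. The derivative of $\psi_{rs}$ at $X=0$ is
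\[
X\mapsto2\re\sum_{k\neq s}\big(h_{rs}^*h_{rk}X_{ks}-m_k^*m_sX_{sk}\big).
\]
The determinant of this square linear system is analytic in $(H,M)$. For orthonormal $M$ it is, up to a nonzero constant, the product over $s$ of the determinants of the real $R\times R$ matrices with rows $(h_{rs}^*h_{rk})_{k\neq s}\in\FF^{S-1}$. For fixed $s$ these inner products can take arbitrary values of modulus at most one. So no factor vanishes identically, and by analyticity neither does the product.

Now consider the homotopy $\psi-u\mathbf 1$ for $u\in[0,1]$. At a zero we have $\norm{H\Pi_sM^*}_F^2=uR$ for all $s$. Since $H$ and $M$ have rank $S$, there is no zero at $u=0$, and the $\Pi_s$ are bounded on the zero set. The systems of idempotents are defined by the closed conditions $\Pi_s\Pi_k=\delta_{sk}\Pi_s$ and $\tr\Pi_s=1$. Hence the zero set in $\mathcal M\times[0,1]$ is compact.

Suppose that $T=I$ gave the only zero at $u=1$. The homotopy is then transverse to the zero section at both ends. A compactly supported perturbation, fixed at the ends, makes it transverse everywhere \cite[Chs.~3 and 5]{Hirsch}. Its zero set becomes a compact one-dimensional manifold with exactly one boundary point, which is impossible. So a second factorization exists.

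\subsection{Necessity under one-sided constraints}
Let $S\geq3$, $R\leq R_*$ and $v_0=(1,1,1,0,\dots,0)^T$. If $h_{r2}=-h_{r1}$, then $\norm{H_rv_0}=1$ and
\[
H_r^*H_rv_0=(\zeta_1,-\zeta_1,1,\zeta_4,\dots,\zeta_S)^T,
\]
where the $\zeta_k\in\FF$ can be arbitrary numbers of modulus at most one. The choice $h_{r3}=-h_{r2}$ similarly gives the vectors $(1,\zeta_2,-\zeta_2,\zeta_4,\dots,\zeta_S)^T$. Together these vectors span a real space of dimension $1+2d+d(S-3)=R_*$.

We can therefore choose $H$ so that $v\mapsto(\norm{H_rv}^2)_r$ equals $(1,\dots,1)$ at $v_0$ and is a submersion there. By the implicit function theorem, every nearby $H$ has a solution $v$ near $v_0$. Replacing the first column of the identity by $v$ gives an invertible, nonmonomial $T$ that preserves the constraints. So identifiability fails on an open set of $H$. This completes the proof of Theorem~\ref{thm:vec}.\hfill$\square$

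{\bf Computing the basis.} When $R>dS(S-1)/2$, the linearization of van der Veen and Paulraj \cite{ACMA} applies. By \eqref{eq:obs} and induction on $r$, the differences $H_r^*H_r-H_1^*H_1$ almost surely span the Hermitian matrices with zero diagonal. Take any factorization of $Z_0$, say with left factor $\tilde H=HT^{-1}$. The Hermitian $X$ for which $\tr(\tilde H_rX\tilde H_r^*)$ does not depend on $r$ are then exactly the matrices $T\Delta T^*$ with $\Delta$ real and diagonal. For two generic solutions $X_1,X_2$, the eigenvectors of $X_1X_2^{-1}$ are the columns of $T$, up to order and scale.

The condition on $R$ holds in every group of at most $\sqrt R$ sources. With such groups, semidefinite programming and linear algebra recover all signals and kernels from noiseless data at the rate of Corollary~\ref{cor:rand}, including when $R<S$.

\section{Conclusion}
Cooperation between receivers divides the message term in the sample complexity of blind deconvolution and demixing by $\min\{R,S\}$. Nuclear norm minimization attains the resulting limit $SK+N+SN/R$ up to an absolute constant. Sharing a code costs nothing in this rate, and couples the receivers through a single $N\times N$ matrix. Normalization removes the remaining basis ambiguity from $S$ receivers on in the real case, and from $2S-1$ on in the complex case.

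Two questions remain open. We have not determined the best constant in Theorem~\ref{thm:main}. And when all sources share one code and $R$ is proportional to $S$, the basis is unique, but we do not know a polynomial-time algorithm that finds it.

\appendices

\section{Gaussian Inequalities}\label{app:gauss}
Below, $\xi$ and $\xi'$ are standard Gaussian vectors in finite-dimensional complex Hilbert spaces. The function $f$ is smooth and vector valued, and $f$ and its derivative $Df$ have polynomial growth. We also use that the unit sphere of $\CC^n$ has a $u$-net of size at most $(1+2/u)^{2n}$, and that $\norm X\leq2\max\norm{Xv}$ over a $\frac12$-net.

\begin{itemize}
\item[(G1)] \emph{Concentration} \cite{Ledoux}. If $\mathbb P(\xi\in\mathcal G)\geq1/2$, then $\mathbb P(\operatorname{dist}(\xi,\mathcal G)\geq u)\leq e^{-u^2}$. If $\phi_1,\dots,\phi_n$ are nonnegative $\sigma$-Lipschitz functions with $\E\phi_i(\xi)\leq a$, then $\max_i\phi_i(\xi)\lesssim a+\sigma\sqrt{p+\log n}$ in $p$th mean, for every $p\geq1$.

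\item[(G2)] \emph{Comparison.} If $\mathcal L$ is real-linear, $\phi$ is convex and $\xi'$ lives in the target space of $\mathcal L$, then $\E\phi(\mathcal L\xi)\leq\E\phi(\norm{\mathcal L}\xi')$. This follows from Jensen's inequality, since $\norm{\mathcal L}\xi'$ has the law of $\mathcal L\xi$ plus an independent centered Gaussian vector.

\item[(G3)] \emph{Maurey--Pisier inequality} \cite[Th.~2.2]{Pisier}. If $\phi$ is a seminorm and $\xi'$ is an independent copy of $\xi$, then $\E\phi(f(\xi)-\E f(\xi))\leq\frac\pi2\E\phi(Df(\xi)[\xi'])$.

\item[(G4)] \emph{Integration by parts.} We have $\E[f(\xi)\,\xi^*v]=\E\,\partial_vf(\xi)$, where $\partial_vf=\frac12(Df[v]-iDf[iv])$.
\end{itemize}

\section{Proofs of the Remaining Statements}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:block}}
Index the Gaussian variables by $i=(l,n)$. Let $\mathsf A_i$ be the full-size matrix whose only nonzero block is $A_{ln}$, so that $G=\sum_ig_i\mathsf A_i$. Consider vector-valued polynomials in $g$ and $\bar g$, with the inner product $\E\langle f,f'\rangle$. In this proof, norms and inner products of polynomials include the expectation.

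Let $\partial_i=\partial/\partial g_i$ and $\bar\partial_i=\partial/\partial\bar g_i$. Integration by parts gives $\partial_i^*=g_i-\bar\partial_i$ and $\bar\partial_i^*=\bar g_i-\partial_i$. Hence $\partial_i\partial_k^*=\delta_{ik}+\partial_k^*\partial_i$, and the same relation holds for $\bar\partial$. The operator $\sum_i(\partial_i^*\partial_i+\bar\partial_i^*\bar\partial_i)$ multiplies a Hermite polynomial by its degree. So every $f$ of degree at most $2p$ satisfies
\[
\sum_i\big(\norm{\partial_if}^2+\norm{\bar\partial_if}^2\big)\leq2p\norm f^2.
\]

Multiplication by $G$ equals $G_++G_-$, where $G_+=\sum_i\mathsf A_i\partial_i^*$ and $G_-=\sum_i\mathsf A_i\bar\partial_i$. Put $Q=\E G^*G=\sum_i\mathsf A_i^*\mathsf A_i$, so that $\norm Q=\sigma_1^2$. The commutation relation gives
\[
\norm{G_+f}^2-\langle f,Qf\rangle=\sum_{i,k}\langle\mathsf A_i\partial_kf,\mathsf A_k\partial_if\rangle=\sum_{l,n,n'}\langle A_{ln}\partial_{ln'}f_n,A_{ln'}\partial_{ln}f_{n'}\rangle,
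\]
where $f_n$ is the $n$th block of $f$. The second equality holds because different block rows are orthogonal. By Cauchy--Schwarz, the last sum has modulus at most
\[
\sigma_*^2\sum_{l,n,n'}\norm{\partial_{ln'}f_n}^2\leq2p\sigma_*^2\norm f^2.
\]
The same computation for $G_-^*=\sum_i\mathsf A_i^*\bar\partial_i^*$ gives $\norm{G_-^*f'}^2\leq(\sigma_2^2+2p\sigma_*^2)\norm{f'}^2$ for $f'$ of degree at most $2p$. Taking $f'=G_-f$ and using $\norm{G_-f}^2=\langle G_-^*f',f\rangle$, we get $\norm{G_-f}\lesssim\sigma\norm f$.

Expanding $\norm{G_+f+G_-f}^2$ now shows that $\Delta=G^*G-Q$ satisfies
\[
|\langle f,\Delta f\rangle|\leq\vartheta\norm f^2,\qquad\vartheta\lesssim\sigma(\sigma_1+\sigma),
\]
for all $f$ of degree at most $2p$. Thus multiplication by $\Delta$, compressed to these polynomials, is a self-adjoint operator of norm at most $\vartheta$. For a constant unit vector $u$, the polynomials $u,\Delta u,\dots,\Delta^pu$ all have degree at most $2p$. Hence $\norm{\Delta^pu}\leq\vartheta^p$. Summing over an orthonormal basis gives $\E\tr\Delta^{2p}\leq n_0\vartheta^{2p}$. Since $n_0^{1/(2p)}\leq2$, this proves the first bound. The second follows from $\norm G^2\leq\sigma_1^2+\norm\Delta$.\hfill$\square$

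\subsection{Proof of Corollary~\ref{cor:rand}}
In both models the law of $h_{rs}$ satisfies a logarithmic Sobolev inequality with constant $\mathcal O(1/K)$, and this inequality tensorizes \cite[Ch.~5]{Ledoux}. So a $1$-Lipschitz function of $H$ deviates from its mean by $\mathcal O(\sqrt{u/K})$, outside an event of probability $2e^{-u}$.

Let $H^j$ consist of the columns of $H$ in group $j$. For a unit vector $x\in\CC^{S_j}$, the function $\norm{H^jx}$ is $1$-Lipschitz and has second moment $R$. Its mean is therefore $\sqrt R+\mathcal O(K^{-1/2})$. Take a union bound over $\frac18$-nets and over $j$, and use $RK\gtrsim\max_jS_j+t$. With probability $1-\mathcal O(e^{-t})$, all singular values of all $H^j$ are at least $\sqrt R/2$. Then $U=H\diag(P^1,\dots,P^J)$ with $\norm{P^j}\leq2/\sqrt R$.

For unit vectors $v\in\CC^R$ and $x\in\CC^S$, the function $v^*B_lHx$ is centered and $\norm{b_l}$-Lipschitz. A union bound over nets and over $l$ gives $\max_l\norm{B_lH}^2\lesssim\mu^2(R+S+t)/L$, with probability $1-\mathcal O(e^{-t})$. Therefore
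\[
\nu\lesssim\mu^2\Big(1+\frac{S+t}R\Big).
\]
It remains to apply Theorem~\ref{thm:main} conditionally on $H$.\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:lower}}
The real dimension of $\mathcal X$ is at least $2S(RK+N)-S(R+1)$. The pairs for which $\A(Z_0)$ determines $Z_0$ form a semialgebraic subset, which by assumption has full dimension. On this subset, each fiber of the measurement map lies in a fiber of $(H,M)\mapsto Z_0$. By \eqref{eq:T}, the latter has dimension at most $2\sum_jS_j^2\leq2S\min\{RK,N\}$. The measurements lie in $\CC^{RL}$, so
\[
2RL\geq2S\max\{RK,N\}-S(R+1)\geq S\max\{RK,N\}.
\]
Hence $SK\leq2L$ and $SN/R\leq2L$.

Suppose that $L<N$. Choose $v\neq0$ orthogonal to $c_1^1,\dots,c_L^1$, and choose $s\in\mathcal S_1$. Replacing $m_s$ by $m_s+\zeta v$ with $\zeta\neq0$ changes $Z_0$ but not the measurements. For almost every $m_s$ we have $v^*m_s\neq0$, and then the values of $\zeta$ that preserve $\norm{m_s}$ form a circle through $0$. Small nonzero values on this circle keep the pair in $\mathcal X$. This contradicts the assumption, so $N\leq L$. Adding the three bounds proves the proposition.\hfill$\square$

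\end{document}
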